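# Maximal Information Divergence from Sums of Integer-Valued i.i.d. Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

The information divergence of a probability measure $P$ from the distributions of sums of $n\ge2$ i.i.d. variables with values in a finite set $A$ of integers is maximized over $P$. For $A=\{0,\dots,q\}$ the maximum is found exactly. It exceeds the value $(n-1)\ln2$ of the binomial case by less than one, and is the same for all $q\ge3$. Sets with gaps behave differently. For $n\ge q\ge3$, the largest maximum over $A\subseteq\{0,\dots,q\}$ is determined up to $O(\ln^3q)$, and the excess is of order $q$. For fixed $n$, it falls short of $(n-1)\ln q$ by an amount that tends to infinity with $q$ but is $O(\sqrt{\ln q})$. For $n=2$, it is within $4$ of the logarithm of the largest size of a tricolored sum-free set on $\{0,\dots,q\}$.

**Keywords:** Information divergence, Convolution power, Binomial family, Sumset, Tricolored sum-free set.

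## 1 Introduction

Let $A$ be a finite nonempty set of integers, called letters, and let $n\ge2$. The sum of $n$ independent variables distributed according to a probability measure (pm) $\mu$ on $A$ has the distribution $\mu^{*n}$ on the sumset $nA=A+\dots+A$. For a pm $P$ on $nA$ put

$$\tau_A(P)\triangleq\min_\mu D(P\|\mu^{*n}),\qquad M_n(A)\triangleq\max_P\tau_A(P),$$

where $D(P\|Q)=\sum_kP(k)\ln\frac{P(k)}{Q(k)}$ with the usual conventions. The maximum exists because $\tau_A$ is the infimum, over positive $\mu$, of continuous functions of $P$.

Maximization of the divergence from an exponential family was proposed by Ay [2] and developed in [1, 3, 13, 16]. For $A=\{0,1\}$ the pm's $\mu^{*n}$ are binomial, and Matúš [12, Proposition 2] proved that

$$M_n(\{0,1\})=(n-1)\ln2,$$

with a maximizer sitting on the two extreme sums. Juríček [9] showed that the maximal divergence from the multinomial family with $n$ trials and $|A|$ outcomes is $(n-1)\ln|A|$, see also [15, Theorem 5]. The pm's $\mu^{*n}$ are images of multinomial ones under summation, which cannot increase the divergence. Together with the pm on the two extreme sums, this gives

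$$(n-1)\ln2\le M_n(A)\le(n-1)\ln|A|,\qquad |A|\ge2. \tag{1}$$

No sharper general bounds seem to have been published. The family of convolution powers is in general not exponential, so the optimality conditions of [13, 16] do not apply to it. Related work on sums of independent variables treats their maximal entropy [11] and their distance from the uniform distribution [14].

This note shows how far the binomial result extends. Proposition 1 gives $M_n(A)$ exactly for intervals, where the lower bound in (1) is off by less than one. Propositions 2 and 3 concern the worst alphabet in a given range,

$$M_n^*(q)\triangleq\max_{A\subseteq\{0,\dots,q\}}M_n(A),$$

for $n\ge q$ and for fixed $n$, respectively. In both cases constructions show that no bound $(n-1)\ln2+O(1)$ holds uniformly in $q$.

## 2 Main results

Let $H$ denote the Shannon entropy, $h$ the binary entropy function and $\delta_k$ the point mass at $k$. Logarithms are natural. Two elementary facts are used repeatedly.

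First, for $c>0$,

$$\mu^{*n}\ge cP\quad\text{implies}\quad\tau_A(P)\le\ln\tfrac1c, \tag{2}$$

and the conclusion is strict if $\mu^{*n}(k)>cP(k)$ at some point of the support of $P$.

Second, a *representation* of $k\in nA$ is a multiset of $n$ letters with the sum $k$. Suppose that each $k$ in the support of $P$ has only one representation. Let it contain the letter $a$ exactly $N_a(k)$ times, and have $W(k)=n!/\prod_aN_a(k)!$ orderings. Then $\mu^{*n}(k)=W(k)\prod_a\mu(a)^{N_a(k)}$. Hence the minimum over $\mu$ is attained only at $\bar\mu(a)=\frac1n\sum_kP(k)N_a(k)$, and

$$\tau_A(P)=nH(\bar\mu)-H(P)-\textstyle\sum_kP(k)\ln W(k). \tag{3}$$

**Proposition 1.** *For $n\ge2$ and $q\ge1$,*

$$M_n(\{0,\dots,q\})=(n-1)\ln\Big(2+\frac{\min\{q-1,\,2\}}{n-1}\Big).$$

*When $q\ge3$ the maximum is attained by $\frac12(\delta_1+\delta_{nq-1})$. When $q=2$ it is attained if and only if $P$ equals $\frac{n-1}{2n-1}\delta_0+\frac n{2n-1}\delta_{2n-1}$ or its image under $k\mapsto2n-k$.*

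*Proof.* The case $q=1$ is [12, Proposition 2]. Let $\kappa=(\frac n{n-1})^{n-1}$.

Let $q\ge3$. Write each $k\in\{0,\dots,nq\}$ in a fixed way as $jq+r$ with $0\le j\le n-1$ and $0\le r\le q$. Given $P$, let $\nu$ be its image under $k\mapsto r$, and let $U$ be uniform on $\{0,q\}$. (Keeping all summands but one at the endpoints is also the device of [11].) For $\mu=(1-\frac1n)U+\frac1n\nu$, the terms of $\mu^{*n}$ with exactly one factor $\nu$ give

$$\mu^{*n}(k)\ge\kappa^{-1}\big(U^{*(n-1)}*\nu\big)(k)\ge\kappa^{-1}2^{1-n}\nu(r)\ge\kappa^{-1}2^{1-n}P(k).$$

By (2), $\tau_A(P)\le(n-1)\ln2+\ln\kappa$, which is the asserted value.

The points $1$ and $nq-1$ have unique representations, each with $n$ orderings, and the letters $0,1,q-1,q$ are distinct. For $P=\frac12(\delta_1+\delta_{nq-1})$ it follows that $H(\bar\mu)=\ln2+h(\frac1n)$. Since $nh(\frac1n)=\ln n+\ln\kappa$, formula (3) shows that the bound is attained.

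Let $q=2$. Put $u=\frac{n-1}{2n-1}$ and $c=u^{n-1}$, so that the asserted value is $\ln\frac1c$. The function

$$f(w)=w^n/\kappa+(1-w)^n,\qquad0\le w\le1,$$

is strictly convex and has its minimum $c$ at $w=1-u$, where its two terms equal $c(1-u)$ and $cu$. For $\mu=(x,y,z)$,

$$\mu^{*n}(2j)\ge\tbinom njx^{n-j}z^j,\qquad\mu^{*n}(2j+1)\ge n\tbinom{n-1}jy\,x^{n-1-j}z^j. \tag{4}$$

By the symmetry $k\mapsto2n-k$, three cases suffice.

*Case $P(1)>1-u$.* Choose $w\in(1-u,1)$ with $w^n/\kappa=cP(1)$, which is possible because $1/\kappa=f(1)>c$. Take $\mu=(\frac{n-1}nw,\frac1nw,1-w)$. Then $\mu^{*n}(1)=cP(1)$. As $x>z$ and $ny>z$, (4) gives for every $k$

$$\mu^{*n}(k)\ge z^n=f(w)-cP(1)>c(1-P(1)).$$

By (2), $\tau_A(P)<\ln\frac1c$ unless $P=\delta_1$. By (3), $\tau_A(\delta_1)=\ln\kappa<\ln\frac1c$ as well.

*Case $P(0)>u$.* Since $\tau_A(\delta_0)=0$, assume $P(0)<1$. Choose $w\in(0,1-u)$ with $(1-w)^n=cP(0)$. Then $f(w)>c$ means that $w^n/\kappa>c(1-P(0))$. Define $t\in[0,1]$ by $P(2n)=(1-t)(1-P(0))$, and take

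$$\mu=\big(1-w,\ \tfrac tnw,\ (1-\tfrac tn)w\big).$$

Then $\mu^{*n}(0)=cP(0)$ and $\mu^{*n}(2n)\ge(1-t)w^n$. Both $x$ and $z$ are at least $\frac{n-1}nw$. Thus (4) gives $\mu^{*n}(k)\ge tw^n/\kappa$ for $0<k<2n$, where $P(k)\le t(1-P(0))$. It follows that $\mu^{*n}(k)>cP(k)$ at each nonzero point of the support of $P$, and $\tau_A(P)<\ln\frac1c$.

*Case $P(0),P(2n)\le u$ and $P(1),P(2n-1)\le1-u$.* Take $\mu=(u,1-2u,u)$. Then $\mu^{*n}$ equals $cu$ at $0$ and $2n$, and $c(1-u)$ at $1$ and $2n-1$. For $n\ge3$, (4) bounds it from below at the remaining points by $c\,\frac{n(n-1)}{2n-1}>c$. For $n=2$ it equals $c$ at the remaining point $2$. Hence $\mu^{*n}\ge cP$ and $\tau_A(P)\le\ln\frac1c$.

Equality requires $\mu^{*n}=cP$ on the support of $P$. The possibility $n=2$, $P=\delta_2$ is excluded by $\tau_A(\delta_2)=0$. As $u<\frac12$, the pm $P$ must have the mass $u$ at one of the points $0,2n$ and the mass $1-u$ at one of $1,2n-1$. These four points have unique representations, so equality holds exactly when $\bar\mu=(u,1-2u,u)$. This is true for the supports $\{0,2n-1\}$ and $\{1,2n\}$, and false for the other two. $\square$

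When $A$ has gaps, a sum may force many summands away from the endpoints. For $1\le m\le n$ let

$$y_m\triangleq\tbinom nm^{-1/m},\qquad\gamma(n,m)\triangleq n\ln(2+2y_m).$$

Note that $y_m\le m/n$.

**Proposition 2.** *For $n\ge q\ge3$,*

$$M_n^*(q)=\gamma(n,q)+O(\ln^3q)$$

*with an absolute implied constant. The alphabet $\{0,1,q-1,q\}$ is extremal up to this error, as*

$$M_n(\{0,1,q-1,q\})\ge\gamma(n,q-2)-2\ln2\ge\gamma(n,q)-O(\ln q).$$

In particular, as $q\to\infty$, the excess of $M^*_n(q)$ over $(n-1)\ln2$ is asymptotic to $q\ln2$ when $n=q$, and to $q/e$ when $n/q\to\infty$.

*Proof.* Let $A=\{0,1,q-1,q\}$ and $m=q-2$. The points $0$, $m$, $nq-m$, $nq$ have unique representations, the two middle ones with $\binom nm$ orderings. Put $p=y_m/(1+y_m)$ and $s=np/m\le1$. Let $P$ have the mass $s/2$ at each middle point and $(1-s)/2$ at each outer one. Then $H(\bar\mu)=\ln2+h(p)$, and (3) reads

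$$\tau_A(P)=n\big[\ln2+h(p)+p\ln y_m\big]-\ln2-h(s).$$

Since $h(p)+p\ln y_m=\ln(1+y_m)$, this is at least $\gamma(n,m)-2\ln2$.

Further, $n-q+1\ge n/q$ and $n\ge1/y_m$ imply

$$y_q^{-q}=\tbinom nm\tfrac{(n-q+1)(n-q+2)}{q(q-1)}\ge y_m^{-m}\,n^2q^{-4}\ge y_m^{-q}q^{-4}.$$

Thus $y_q\le q^{4/q}y_m$, and $\gamma(n,q)-\gamma(n,m)\le ny_m(q^{4/q}-1)=O(\ln q)$. The lower bounds are proved.

For the upper bound let $A\subseteq\{0,\dots,q\}$ with $|A|\ge2$. After a translation, its least letter is $0$ and its greatest one is $q'\le q$. The other letters are called *inner*. If an inner letter $a$ has the neighbours $a^-<a<a^+$ in $A$, put $g_a=a^+-a^-$. Then $2\le g_a\le q$ and $\sum_ag_a\le2q$.

For $k\in nA$ choose a representation with the largest sum of squares, and let $a$ occur in it $N_a$ times. It has the following properties, obtained by classical zero-sum arguments, cf. [6].

(i) $N_a<g_a$ for each inner letter $a$.

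(ii) The number $r$ of inner summands is less than $q$.

(iii) For each integer $L\ge1$, fewer than $2L$ summands are inner letters with $g_a\le L$.

For (i), $g_a$ copies of $a$ could be replaced by $a^+-a$ copies of $a^-$ and $a-a^-$ copies of $a^+$. For (ii), any $q'$ inner summands contain a nonempty subfamily, say of size $j$, with a sum $iq'$ where $0<i<j$. It could be replaced by $i$ copies of $q'$ and $j-i$ zeros. Both replacements preserve the sum and increase the sum of squares.

For (iii), suppose that $a_1\le\dots\le a_L\le b_1\le\dots\le b_L$ are such summands. The numbers $d_i=a_i-a_i^-$ and $e_j=b_j^+-b_j$ belong to $\{1,\dots,L\}$. Some nonempty subsums of the two sequences are equal. Indeed, suppose that $\sum d_i\le\sum e_j$, the other case being symmetric. Each of the $L+1$ partial sums of the first sequence, including $0$, is overshot by the least partial sum of the second that is not smaller. The overshoots lie in $\{0,\dots,L-1\}$, so two of them coincide, and subtraction gives equal subsums.

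Move the corresponding $a_i$'s down and $b_j$'s up to their neighbours. The sum is preserved. Since $a_i\le b_j$, the sum of squares increases by at least the sum of the squared moves. This contradiction proves (iii).

The inner letters are now divided into *light* and *heavy* ones. Initially all are light. Let $B$ be the sum and $L$ the maximum of $g_a$ over the light letters, both being zero if there is none. While $16eL\ln q>B$, declare one light letter with $g_a=L$ heavy, and update $B$ and $L$. Each step multiplies $B$ by less than $1-1/(16e\ln q)$, and $2\le B\le2q$ as long as a light letter remains. Therefore the process ends with $O(\ln^2q)$ heavy letters and with

$$4L\ln q\le B/(4e). \tag{5}$$

Let $F$ be the geometric mean of $n,n-1,\dots,n-q+1$. Then

$$n/e\le F\le n,\qquad y_q=(q!)^{1/q}/F\ge q/(eF),$$

and $n!/(n-r)!\ge F^r$ by (ii). Define weights by $\omega(0)=\omega(q')=1$ and

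$$\omega(a)=\begin{cases}(g_a!)^{1/g_a}/F,&a\text{ heavy},\\ 1/(qF),&a\text{ light}.\end{cases}$$

Let $Z$ be their sum and $\mu=\omega/Z$. The chosen representation of $k$ has at least $n!/\big((n-r)!\prod_{a\text{ inner}}N_a!\big)$ orderings. Hence

$$Z^n\mu^{*n}(k)\ge\prod_{a\text{ inner}}\frac{(F\omega(a))^{N_a}}{N_a!}\ge\prod_{a\text{ light}}q^{-2N_a}\ge q^{-4L}.$$

Here $N_a!\le(g_a!)^{N_a/g_a}$ by (i), $N_a!\le q^{N_a}$ by (ii), and the last step is (iii). By (2),

$$M_n(A)\le n\ln Z+4L\ln q. \tag{6}$$

The bound $g!\le eg^{g+1/2}e^{-g}$, together with $e^s\le1+es$ for $0\le s\le1$, gives $(g!)^{1/g}\le g/e+1+\frac12\ln g$. The light letters have total weight at most $1/F$. Consequently, with $Z_0=2+2y_q$ and some nonnegative $R=O(\ln^3q)$,

$$Z\le2+\frac{(2q-B)/e+R}F\le Z_0+\frac{R-B/e}F.$$

Since $\frac14\le n/(FZ_0)\le\frac e2$, concavity of the logarithm yields

$$n\ln Z\le\gamma(n,q)+eR/2-B/(4e).$$

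The last term cancels $4L\ln q$ in (6), on account of (5). $\square$

For short sums the answer involves additive combinatorics. A family of pairs $(a_i,b_i)$ of elements of an abelian group is *sum-free* if $a_i+b_j=a_l+b_l$ holds only for $i=j=l$. The triples $(a_i,b_i,-a_i-b_i)$ then form a tricolored sum-free set in the sense of [5, 10]. Let $T(q)$ be the largest size of a sum-free family of pairs of integers from $\{0,\dots,q\}$.

Green's removal lemma [8] states that if three subsets of an abelian group of order $N$ admit $o(N^2)$ solutions of $x+y+z=0$, then all solutions can be destroyed by deleting $o(N)$ elements. A sum-free family of size $m\le q+1$ gives exactly $m$ solutions modulo $2q+1$, and they are disjoint. Thus $T(q)=o(q)$.

The next lemma extracts a sum-free family from a measure that is poorly approximated by a convolution. Its proof is by sampling and deletion, in the spirit of Fox and Lovász [7].

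**Lemma 1.** *Let $\lambda$ be a positive measure on a finite subset $S$ of an abelian group, and let each $s\in S$ be written as $a_s+b_s$. Denote by $\alpha$ and $\beta$ the images of $\lambda$ under $s\mapsto a_s$ and $s\mapsto b_s$. If $K>0$ and $\alpha*\beta\le\lambda/K$ on $S$, then at least $K\lambda(S)/6$ of the pairs $(a_s,b_s)$ form a sum-free family.*

*Proof.* Normalization of $\lambda$ replaces $K$ by $K\lambda(S)$, so let $\lambda(S)=1$. Both $\alpha(a_s)$ and $\beta(b_s)$ are at least $\lambda(s)$, and their product is at most $\lambda(s)/K$. Hence $\lambda(s)$, $\alpha(a_s)$ and $\beta(b_s)$ are all at most $1/K$.

Select the points $s$ independently with probabilities $K\lambda(s)/3$. The expected number of selected points is $K/3$. The expected number of selected unordered pairs $\{s,t\}$, $s\ne t$, with $a_s=a_t$ or $b_s=b_t$ is at most

$$\tfrac12\big(\tfrac K3\big)^2\textstyle\sum_s\lambda(s)\big[\alpha(a_s)+\beta(b_s)\big]\le K/9.$$

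The expected number of selected triples of distinct points with $s=a_t+b_v$ is at most

$$\big(\tfrac K3\big)^3\textstyle\sum_s\lambda(s)\,(\alpha*\beta)(s)\le K/27.$$

Delete one point from each such pair and triple. For some selection at least $5K/27>K/6$ points remain. Among them, $s=a_t+b_v$ forces two of $s,t,v$ to coincide. The $a$'s are distinct and so are the $b$'s, whence all three coincide. $\square$

**Proposition 3.** *For $n\ge2$ and $q\ge1$,*

$$M_n^*(q)\le(n-1)\big[\ln T(q)+\ln\big(3n(n-1)\big)+2\big]. \tag{7}$$

*For $n=2$ this is tight up to an additive constant, namely*

$$|M_2^*(q)-\ln T(q)|\le4.$$

*For each fixed $n\ge2$, the difference $(n-1)\ln q-M_n^*(q)$ tends to infinity with $q$ and is $O(\sqrt{\ln q})$.*

*Proof.* Let $A\subseteq\{0,\dots,q\}$. For each $2\le j\le n$ fix a decomposition $s=a_s+b_s$ of every $s\in jA$, with $a_s\in(j-1)A$ and $b_s\in A$. Let $S_n$ have the distribution $P$. Recursively, let $S_{j-1}$ and $X_j$ be the two parts of $S_j$, and put $X_1=S_1$. Denote the distributions of $S_j$ and $X_j$ by $P_j$ and $\mu_j$, and let $Q_j=\mu_1*\dots*\mu_j$.

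Given $K>0$, call $s$ *$j$-good* if $Q_j(s)\ge K^{1-j}P_j(s)$. All points are $1$-good. Let $B_j$ consist of the points $s\in jA$ that are not $j$-good although $a_s$ is $(j-1)$-good. If $\lambda$ is the restriction of $P_j$ to $B_j$, then its images satisfy $\alpha\le K^{j-2}Q_{j-1}$ and $\beta\le\mu_j$. Therefore

$$\alpha*\beta\le K^{j-2}Q_j\le\lambda/K\quad\text{on }B_j.$$

Lemma 1 provides a sum-free family of at least $KP_j(B_j)/6$ pairs. Their first coordinates are covered by $j-1$ translates of $\{0,\dots,q\}$, and a common translation of the first coordinates keeps a family sum-free. Hence $P_j(B_j)\le6(j-1)T(q)/K$.

If $S_n$ is not $n$-good, then $S_j\in B_j$ for some $j$. This has probability at most $K_0/K$, where $K_0=3n(n-1)T(q)$. Thus

$$Y=\tfrac1{n-1}\ln\big(P(S_n)/Q_n(S_n)\big)$$

exceeds $\ln K_0+t$ with probability at most $e^{-t}$ for each $t>0$. Integration gives

$$D(P\|Q_n)=(n-1)\,\mathbb EY\le(n-1)(\ln K_0+1).$$

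For $\mu=\frac1n\sum_j\mu_j$, expansion of the convolution power shows that $\mu^{*n}\ge n!\,n^{-n}Q_n\ge e^{1-n}Q_n$. This proves (7).

For $n=2$, (7) is at most $\ln T(q)+4$. To bound $M_2^*(q)$ from below, let $\ell=\lfloor q/4\rfloor$ and cover $\{0,\dots,q\}$ by four intervals of $\ell+1$ integers. A largest sum-free family has a subfamily of $m\ge T(q)/16$ pairs whose $a_i$'s lie in one interval and whose $b_i$'s lie in one interval. Translate the $a_i$'s into $\{0,\dots,\ell\}$ and the $b_i$'s into $\{q-\ell,\dots,q\}$, and let $A$ consist of these $2m$ numbers.

As $3\ell<q$, each $a_i+b_i$ is greater than any sum of two $a$'s and less than any sum of two $b$'s. So it has a unique representation. For $P$ uniform on these $m$ sums, (3) gives

$$\tau_A(P)=2\ln(2m)-\ln m-\ln2=\ln(2m)\ge\ln T(q)-\ln8.$$

Finally, let $n$ be fixed. The difference in the last assertion tends to infinity by (7) and $T(q)=o(q)$. It is bounded from above by means of Behrend's construction [4]. For large $q$ put $d=\lceil\sqrt{\ln q}\,\rceil$ and $b=\lfloor q^{1/d}/n\rfloor$. Consider the numbers with $d$ digits in the base $nb$, all digits being less than $b$. They belong to $\{0,\dots,q\}$, and some set $A$ of at least $b^{d-2}/d$ of them has a constant sum of squared digits. Then $\ln|A|\ge\ln q-O(\sqrt{\ln q})$.

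Adding $n$ letters of $A$ produces no carries, and a point of a sphere is not an average of other points of the sphere. Hence each point $na$ with $a\in A$ has a unique representation. For $P$ uniform on these points, (3) gives $\tau_A(P)=(n-1)\ln|A|$. $\square$

## 3 Examples

Let $n=3$. By Proposition 1, the maximum for $\{0,\dots,q\}$ equals $\ln4$ for $q=1$, $\ln\frac{25}4$ for $q=2$ and $\ln9$ for all $q\ge3$. The upper bound in (1) is $\ln(q+1)^2$. For $q=2$, the maximizer $\frac25\delta_0+\frac35\delta_5$ is best approximated using $\mu=(\frac25,\frac15,\frac25)$. The third convolution power of $\mu$ has the masses $\frac8{125}$ and $\frac{12}{125}$ at $0$ and $5$, so both likelihood ratios equal $\frac{25}4$. Removing letters changes the picture: by Proposition 3, suitable subsets of $\{0,\dots,q\}$ have the maximum $(2-o(1))\ln q$.

The definitions also make sense for binary strings of length $d$, added coordinatewise modulo $2$. Let $T_d$ be the largest size of a sum-free family in this group. The proof of (7), without the covering by translates, gives $M_2(A)\le\ln T_d+4$ for all $A\subseteq\{0,1\}^d$. Conversely, take a largest family in $\{0,1\}^{d-1}$, and append $0$ to each $a_i$ and $1$ to each $b_i$. By (3), the resulting alphabet has $M_2(A)\ge\ln(2T_{d-1})$.

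With $\theta=3/2^{2/3}=e^{h(1/3)}$, it is known that $T_d\le3\theta^d$ [5, Theorem 4.14] and $T_d\ge\theta^de^{-O(\sqrt d)}$ [10, Theorem 2]. Therefore

$$d\,h(\tfrac13)-O(\sqrt d)\le\max_{A\subseteq\{0,1\}^d}M_2(A)\le d\,h(\tfrac13)+O(1).$$

The counting bound $d\ln2$ is thus replaced by one with the optimal leading coefficient.

## 4 Discussion

If $P$ is the empirical distribution of $N$ observed sums, then $N\tau_A(P)$ is the log-likelihood ratio of the unrestricted model against the model of i.i.d. summands from $A$. For binary summands and even $N$, a worst sample is split equally between the two extreme sums [12]. By Proposition 1, for summands in $\{0,\dots,q\}$ with $q\ge3$, a worst sample is obtained by moving both halves one step inwards.

For a fixed alphabet and long sums, the number $2$ in the binomial formula counts extreme points rather than letters. If the convex hull of a finite set $A\subset\mathbb Z^d$ has $v$ vertices, then

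$$M_n(A)=n\ln v+O(1),\qquad n\to\infty,$$

with a constant depending on $A$. The lower bound follows from (3), with $P$ uniform on the $n$-multiples of the vertices.

For the upper bound, each other letter $a$ is a rational convex combination of vertices. So, for some integer $g_a$, any $g_a$ copies of $a$ can be replaced by vertices, and every sum has a representation with $N_a<g_a$ for all these letters. Give the vertices the weight $1$ and the other letters the weight $1/n$. Their total $Z$ satisfies $Z^n\le v^ne^{|A|}$. Counting orderings as in the proof of Proposition 2 gives $Z^n\mu^{*n}(k)\ge\prod_ae^{-g_a}/g_a!$, and (2) applies. Proposition 2 shows that, on the line, the term $O(1)$ can grow linearly with the diameter of $A$ and no faster.

Several questions remain open. The maximizers in Proposition 1 are not classified for $q\ge3$. It is not decided whether $\{0,1,q-1,q\}$ is exactly extremal in Proposition 2. The asymptotics of $M^*_n(q)$ are not determined when $n$ grows with $q$ but stays below it. For $n=2$, determining $M_2^*(q)$ up to an additive constant is, by Proposition 3, equivalent to determining $T(q)$ up to a constant factor.
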